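\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\tE}{\mathcal{E}}
\newcommand{\tR}{\mathcal{R}}
\newcommand{\tT}{\mathcal{T}}
\newcommand{\tW}{\mathcal{W}}
\newcommand{\tX}{\mathcal{X}}
\newcommand{\tY}{\mathcal{Y}}
\newcommand{\tZ}{\mathcal{Z}}
\newcommand{\bD}{\boldsymbol{D}}
\newcommand{\bG}{\boldsymbol{G}}
\newcommand{\bS}{\boldsymbol{\Sigma}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\lr}{\operatorname{lr}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\fro}[1]{\|#1\|_F}
\newcommand{\lat}[1]{\|#1\|_{\rm lat}}
\newcommand{\op}[1]{\|#1\|_{\rm op}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\title{Tensor Completion at the Latent Rank\\ via Log-Determinant Regularization}
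\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A tensor has latent rank (or slice rank) at most $r$ if it is a sum of
components, each of low rank in its own mode, whose ranks add up to $r$.
Such a tensor can have full rank in every unfolding, and the latent rank is
NP-hard to compute. We show that these tensors can nevertheless be completed
in polynomial time from a number of entries close to their degrees of
freedom. For $K$-way tensors of side $n$, with $K\ge3$ fixed,
$O(rn^{K-1}(\log n+\log^2r))$ random entries suffice to recover \emph{every}
tensor of latent rank $r$, to arbitrary accuracy, outside one percent of its
slices. The same number suffices to recover \emph{almost every} such tensor
entirely, together with its latent rank and its components. The sample size
does not depend on incoherence, conditioning, or the target accuracy. The
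main step is to show that all approximate stationary points of a
log-determinant objective are good estimators. We also bound the error under
noise, and prove lower bounds that show both results to be optimal up to a
constant factor when the rank is bounded.
\end{abstract}

\section{Introduction}
Multi-way data often superpose several effects, each of which is simple along
a different mode. In a recording of size neurons $\times$ time-points $\times$
trials, one effect may involve a fixed group of neurons with an arbitrary
time course in each trial, while another has a fixed time course but recruits
different neurons in each trial \citep{PSC24}. The sum of just two such
effects typically has full rank in all three unfoldings.

The \emph{latent approach} of \citet{THK11} models such data as a sum
$\tW^{(1)}+\cdots+\tW^{(K)}$ in which $\tW^{(k)}$ has low rank in mode $k$.
\citet{TS13} identified the norm behind this approach and bounded its
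denoising error, under an incoherence assumption, in terms of the smallest
possible sum of the $K$ ranks. We call this sum the \emph{latent rank}. It is
the quantity that \citet{Tao16} later introduced in combinatorics, where it
is known as the slice rank.

Their analysis leaves two questions open.

The first is completion, which they name as an important problem for future
work. A $K$-way tensor of side $n$ and latent rank $r$ has about $rn^{K-1}$
degrees of freedom. Can it be recovered efficiently from about that many
entries? The excess risk bounds known for latent norms \citep{WST14} decay
polynomially with the sample size and do not vanish with the noise. Exact
completion theorems for matrices \citep{CR09} and for tensors of low Tucker
rank \citep{XY19} need low-rank unfoldings, which the model does not provide.
In this paper, we show that when each entry is observed with probability $p$,
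every tensor of latent rank $r$ can be recovered in polynomial time outside
$O(r\Lambda/p)$ slices, where $\Lambda\asymp\log n+\log^2(1+pn)$. No method
can lose fewer than order $\min\{n,r\log n/p\}$ slices.

The second is the decomposition itself. \citet{TS13} observe that the
components are not identifiable and that the latent rank is difficult to
compute. It is in fact NP-hard \citep{BILPS19}. For a fully known tensor it
can be approximated through the $G$-stable rank \citep{Der22,DSW26}. We show
that for almost every tensor, $O(rn^{K-1}(\log n+\log^2r))$ entries suffice
to compute the whole tensor, its exact latent rank, and a minimal
decomposition.

Our estimator is not the convex one. It replaces a trace by a log-determinant
\citep{FHB03} and learns a scale for every slice. Related objectives were
proposed for matrices by \citet{XW14} and \citet{SRJC15}; the former rule out
spurious local minima in a rank-one setting. Our way of bounding a rank
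through the spectral norms of a rescaled tensor comes from tensor scaling
\citep{BGOWW18,Der22}. The idea of giving up a few rows and columns instead
of assuming incoherence, and of repairing them afterwards, is due to
\citet{KLLST23}, who developed it for matrices. Their descent step truncates
a singular value decomposition, and the corresponding projection for the
latent rank is NP-hard.

The rest of the paper is organized as follows. Section~\ref{sec:def} defines
the estimator and shows how to compute it. Section~\ref{sec:main} states the
recovery guarantees and the lower bounds, and discusses identifiability.
Section~\ref{sec:concl} concludes. The longer proofs are in the appendices.

\section{Latent rank and the log-determinant estimator}
\label{sec:def}
In this section, we collect basic properties of the latent rank and introduce
the estimator. We begin with notation.

Tensors belong to $\RR^{n_1\times\cdots\times n_K}$, where $K\ge3$ is fixed
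and all $n_k\ge2$. We put $N=\prod_kn_k$, $N_k=N/n_k$, $n=\min_kn_k$ and
$n_+=\max_kn_k$. The letters $C,c$ denote positive constants that depend only
on $K$ and may change from line to line. The mode-$k$ unfolding of $\tW$ is
$W_{(k)}\in\RR^{n_k\times N_k}$; its columns are the mode-$k$ \emph{fibers}.
The \emph{slice} $(k,i)$ is the set of positions $e=(e_1,\dots,e_K)$ with
$e_k=i$. A \emph{block} $I=I_1\times\cdots\times I_K$ is what remains when
some slices are omitted. For a set $S$ of positions, $\tW_S$ agrees with
$\tW$ on $S$ and is zero elsewhere. An $n_k\times n_k$ matrix $G_k$ acts on
tensors along mode $k$, so matrices on different modes commute.

The set $\Omega$ of observed positions contains each position independently
with probability $p$, and
\[
 \Lambda=\log N+\log^2(1+pn_+).
\]
Running times count real arithmetic operations, with spectral decompositions
treated as polynomial-time steps.

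\subsection{Latent rank and the latent Schatten norm}
For subspaces $U_k\subseteq\RR^{n_k}$ with orthogonal projections $P_k$, let
$L(U)$ be the space of sums $\sum_k\tW^{(k)}$ in which the mode-$k$ fibers of
$\tW^{(k)}$ lie in $U_k$. The orthogonal projection onto $L(U)$ is
$\Id-\prod_k(\Id-P_k)$. Hence every $\tW\in L(U)$ is the sum of the mutually
orthogonal components
\begin{equation}\label{eq:orth}
 \tW^{(k)}=P_k\prod\nolimits_{l<k}(\Id-P_l)\,\tW .
\end{equation}
The latent rank $\lr(\tW)$ is the least value of $\sum_k\dim U_k$ such that
$\tW\in L(U)$. For matrices it is the usual rank. A tensor supported on $m$
slices has latent rank at most $m$.

The latent Schatten 1-norm and its dual \citep[Lemma 1]{TS13} are
\[
 \lat{\tW}=\min_{\sum_k\tW^{(k)}=\tW}\sum\nolimits_k\|W^{(k)}_{(k)}\|_{S_1},
 \qquad \op{\tW}=\max_k\|W_{(k)}\|_{S_\infty},
\]
where $S_1$ and $S_\infty$ denote the nuclear and spectral norms.

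\begin{lemma}\label{lem:basic}
For every tensor $\tW$ and matrix $G_k$:
\begin{enumerate}
\item $\lr(G_k\tW)\le\lr(\tW)$, and if $G_k$ is a contraction, it increases
neither $\lat{\cdot}$ nor $\op{\cdot}$;
\item $\lat{G_k\tW}\le\fro{G_k}\fro{\tW}$;
\item $\lat{\tW}\le\sqrt{\lr(\tW)}\,\fro{\tW}$.
\end{enumerate}
\end{lemma}
\begin{proof}
The matrix $G_k$ multiplies each unfolding, on the left or on the right, by a
matrix of the same spectral norm. This gives the first claim. The second is
$\|G_kW_{(k)}\|_{S_1}\le\fro{G_k}\fro{\tW}$. For the third, \eqref{eq:orth}
gives $\lat{\tW}\le\sum_k\sqrt{\dim U_k}\fro{\tW^{(k)}}$, and we apply the
Cauchy--Schwarz inequality.
\end{proof}

\subsection{The estimator}
Let $y\in\RR^\Omega$ be the observed values. The parameters are positive
semidefinite matrices $A_k$ and diagonal matrices $D_k\succeq\Id$, both of
size $n_k\times n_k$. Put
\[
 \Sigma_k=D_k+A_k,\qquad \bS=\bigotimes\nolimits_k\Sigma_k,\qquad
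 \bD=\bigotimes\nolimits_kD_k,\qquad
 M=\bigl(\bS-\bD+p\bD\bigr)_{\Omega\times\Omega}.
\]
For a regularization constant $\lambda>0$, the objective is
\begin{equation}\label{eq:F}
 F=\lambda^{-2}y^\top M^{-1}y+\sum\nolimits_k
 \bigl(\log\det\Sigma_k-(1-\theta)\log\det D_k\bigr),
 \qquad \theta=\frac{c_0p}{\Lambda},
\end{equation}
where $c_0\le1/2$ is a small constant, depending only on $K$, that is fixed
in Appendix~\ref{app:main}. Note that $F\ge0$.

To see the connection with the latent approach, write
$\bS-\bD=\sum_k\bigl(\prod_{l<k}D_l\bigr)A_k\bigl(\prod_{l>k}\Sigma_l\bigr)$.
This is the covariance of a sum of $K$ independent Gaussian tensors, the
$k$th of which has mode-$k$ rank at most that of $A_k$. The matrices $D_k$
allow the estimator to discount a slice, at a price proportional to $\theta$.

Given the parameters, let $\alpha=M^{-1}y$, viewed as a tensor supported on
$\Omega$, and let $\tX=(\bS-\bD)\alpha$. Let $\hat P_k$ be the orthogonal
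projection onto the eigenvectors of $D_k^{-1/2}A_kD_k^{-1/2}$ with eigenvalue
greater than one. The estimator is
\begin{equation}\label{eq:est}
 \hat\tW=\bD^{1/2}\Bigl(\Id-\prod\nolimits_k(\Id-\hat P_k)\Bigr)\bD^{-1/2}\tX .
\end{equation}
It lies in $L(V)$, where $V_k$ is the range of $D_k^{1/2}\hat P_k$.

We do not need a global minimizer of $F$. Consider the following
\emph{moves}, with step size $t\in[0,1/2]$:
\begin{enumerate}
\item[(a)] add $t\,bb^\top$ to $A_k$, where $b^\top\Sigma_k^{-1}b=1$;
\item[(b)] multiply $A_k$ by $1-t$;
\item[(c)] multiply a diagonal entry of $D_k$ by $1+t$;
\item[(d)] multiply a diagonal entry of $D_k$ that is at least $2$ by $1-t$.
\end{enumerate}
A point is \emph{approximately stationary} if the derivative of $F$ at $t=0$
is at least $-\theta/2$ along every move. Every local minimum has this
property.

\begin{lemma}\label{lem:time}
An approximately stationary point can be found in time polynomial in $N$,
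$1/p$ and $\log(2+\|y\|/\lambda)$.
\end{lemma}
\begin{proof} See Appendix~\ref{app:time}. \end{proof}

\section{Main theoretical results}
\label{sec:main}
In this section, we study the recovery of an unknown tensor $\tW^*$ from
\[
 y=\tW^*_\Omega+\tE ,
\]
where the noise $\tE$ is supported on $\Omega$. We first give a bound that
holds for all tensors at once, and specialize it to Gaussian noise. We then
turn to the exact completion of the whole tensor. Finally, we compare the
results with lower bounds and discuss identifiability.

\subsection{Uniform bound}
Our first theorem assumes nothing about $\tW^*$ except its latent rank.

\begin{theorem}\label{thm:main}
With probability at least $1-N^{-2}$, the set $\Omega$ has the following
property. Let $r\ge1$, let $\lr(\tW^*)\le r$, and let $\lambda>0$ satisfy
\begin{equation}\label{eq:lambda}
 \op{\tE}\le c_0p\lambda,\qquad
 \fro{\tE_S}^2\le p\theta\lambda^2/8\quad\text{for every slice }S .
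\end{equation}
Then at every approximately stationary point of \eqref{eq:F} we have
$\lr(\hat\tW)\le\sum_k\dim V_k\le Cr$, and there is a block $I$, omitting at
most $Cr\Lambda/p$ slices, such that
\[
 \fro{(\hat\tW-\tW^*)_I}^2\le C\lambda^2r .
\]
\end{theorem}
\begin{proof} See Appendices~\ref{app:sampling} and~\ref{app:main}. \end{proof}

Without noise, every $\lambda>0$ is admissible. By Lemma~\ref{lem:time}, the
error on $I$ can then be made $\varepsilon\fro{\tW^*}$ in time polynomial in
$N$, $1/p$ and $\log(1/\varepsilon)$, with no further observations. The
estimator does not use $r$, and $\tW^*$ may be chosen after seeing $\Omega$.
If all $n_k=n$, then
\begin{equation}\label{eq:samples}
 pN=Crn^{K-1}(\log n+\log^2r)
\end{equation}
expected observations leave at most $n/100$ slices unrecovered.

The four moves play different roles in the proof. Move (a) bounds the
spectral norms of a rescaled residual, and move (b) ties the rank of the
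estimate to the size of that residual. Move (c) spreads the residual evenly
over the slices, so that the few slices on which the sample is misleading
have little influence. Move (d) limits the number of discounted slices.

\subsection{Gaussian noise}
\begin{theorem}\label{thm:gauss}
Let $p\ge(\log N)/n$ and $\lr(\tW^*)\le r$ with $r\ge1$. Suppose that, given
$\Omega$, the entries of $\tE$ on $\Omega$ are independent $N(0,\sigma^2)$
variables. Take $\lambda^2=C'\sigma^2N\Lambda/(np)$ for a large enough
constant $C'$. With probability at least $1-3N^{-2}$, every approximately
stationary point satisfies
\[
 \frac1N\fro{(\hat\tW-\tW^*)_I}^2\le C\sigma^2\,\frac rn\cdot\frac\Lambda p
\]
on a block $I$ that omits at most $Cr\Lambda/p$ slices.
\end{theorem}
\begin{proof}
We have $pN/n\ge\log N$. By the Chernoff and chi-square tail bounds, with
probability at least $1-N^{-2}$ every slice $S$ contains at most $CpN/n$
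observations and satisfies $\fro{\tE_S}^2\le C\sigma^2pN/n$. Each row and
column of an unfolding lies in a slice. The bound for matrix Gaussian series
\citep{Tro12} therefore gives $\op{\tE}^2\le C\sigma^2(pN/n)\log N$, except
with probability $N^{-2}$. Thus \eqref{eq:lambda} holds, and
Theorem~\ref{thm:main} applies.
\end{proof}

This is the denoising rate $\sigma^2r/n$ of \citet{TS13}, divided by the
sampling rate and multiplied by $\Lambda$. Their incoherence assumption is
not needed.

\subsection{Exact completion}
Some condition is needed to recover every slice, because a tensor with one
nonzero entry has latent rank one. We use a condition that holds almost
everywhere, and whose parameter affects only the running time.

Let $\tW^*\in L(U)$ with $\fro{\tW^*}\le1$, and let $0<\gamma\le1$. We call
$(\tW^*,U)$ \emph{$\gamma$-nondegenerate} if, for every $k$ and every unit
vector $u\in U_k$:
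\begin{enumerate}
\item[(i)] $u$ has norm at least $\gamma$ after deleting any set of at most
$n/8$ coordinates;
\item[(ii)] for every $(K-1)$-way tensor $\tT$ with $\lr(\tT)\le n/8$, more
than a quarter of the entries of $u^\top W^*_{(k)}-\tT$ exceed $\gamma$ in
absolute value.
\end{enumerate}
Here $u^\top W^*_{(k)}$ is read as a $(K-1)$-way tensor. For $K=3$, condition
(ii) is a quantitative form of matrix rigidity \citep{Val77}.

\begin{theorem}\label{thm:exact}
There are a constant $C_1$, depending only on $K$, and a randomized algorithm
with the following property. Let $(\tW^*,U)$ be $\gamma$-nondegenerate, let
$r=\sum_k\dim U_k\ge1$, and suppose that
\[
 p\ge C_1r\Lambda/n .
\]
The algorithm receives $p$, $\Omega$, $\tW^*_\Omega$ and any
$\varepsilon\in(0,\min\{\gamma,1/2\}]$, and runs in time polynomial in $N$ and
$\log(1/\varepsilon)$. With probability at least $1-5N^{-2}$, it returns
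$\tW^*$ and the projections onto $U_1,\dots,U_K$, each within $\varepsilon$ in
Frobenius norm.
\end{theorem}
\begin{proof} See Appendix~\ref{app:exact}. \end{proof}

A small random perturbation inside $L(U)$ is enough to ensure (ii).

\begin{proposition}\label{prop:generic}
Let $\sum_k\dim U_k\le n/8$, $\tW_0\in L(U)$ and $0<\sigma,\gamma\le1$. Let
$\tW^*=\tW_0+\sigma\mathcal G$, where $\mathcal G$ is standard Gaussian in
$L(U)$. The probability that $\fro{\tW^*}\le1$ and (ii) fails is at most
$C\gamma/\sigma^3$.
\end{proposition}
\begin{proof} See Appendix~\ref{app:generic}. \end{proof}

Condition (i) holds for some $\gamma>0$ unless some $U_k$ contains a nonzero
vector with at most $n/8$ nonzero entries. So for $r\le n/8$, almost every
$U$ and almost every $\tW^*$ in the unit ball of $L(U)$ form a nondegenerate
pair. The algorithm stays polynomial even when $\gamma$ is exponentially
small in $N$. In particular, the tensor may be extremely coherent or
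ill-conditioned.

\subsection{Comparison with lower bounds}
Assume in this subsection that all $n_k=n$. The omitted slices in
Theorem~\ref{thm:main} cannot be avoided, even with unlimited computation.

\begin{theorem}\label{thm:lower}
Let $n\ge C$, $p\le1/2$ and $1\le r\le n$. There is a distribution on tensors
with entries in $\{0,\pm1\}$ and latent rank at most $r$ such that the
following holds for every estimator based on $(\Omega,\tW^*_\Omega)$. With
probability at least $1/2$, every block that omits fewer than
$\frac1{16}\min\{n,r\log n/p\}$ slices contains an entry with error at least
one.
\end{theorem}
\begin{proof} See Appendix~\ref{app:lower}. \end{proof}

Hence the number of slices in Theorem~\ref{thm:main} is optimal up to a
constant factor when $pn\le\exp(\sqrt{\log n})$, and up to a factor
$O(\log n)$ for all $p\le1/2$.

For Theorem~\ref{thm:exact}, note that a mode-$k$ fiber with fewer than
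$\dim U_k$ observations can be altered within $L(U)$ without changing the
data. Exact completion therefore requires $p\ge c(r+\log n)/n$, even when $U$
is known; the logarithm is needed to avoid empty fibers. So
\eqref{eq:samples} is always optimal up to logarithmic factors, and it is
optimal up to a constant factor for bounded $r$.

\subsection{Discussion on the identifiability}
\citet[Theorem 4]{TS13} show that a decomposition with two nonzero components
is never unique, because a common part can be moved from one component to the
other. For nondegenerate tensors, exchanges inside $L(U)$ are the only
ambiguity of a minimal decomposition. The general structure of such
decompositions is studied by \citet{Kar23}.

Indeed, let $r\le n/16$, and suppose that $\tW^*\in L(V)$ with
$\sum_k\dim V_k\le r$. For $v\perp V_k$, the tensor
$(P_kv)^\top W^*_{(k)}=v^\top W^*_{(k)}-(v-P_kv)^\top W^*_{(k)}$ has latent
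rank at most $2r$. By (ii), $P_kv=0$. Thus $U_k\subseteq V_k$ for all $k$, and
so $V=U$. It follows that $\lr(\tW^*)=r$. The algorithm of
Theorem~\ref{thm:exact} therefore finds the exact latent rank, and it finds
the components \eqref{eq:orth} to within $C\varepsilon$.

\section{Conclusion}
\label{sec:concl}
We have shown that the latent rank determines, up to logarithmic factors, how
many entries are needed to complete a tensor in polynomial time. Every tensor
can be recovered outside a nearly optimal number of slices, and almost every
tensor can be recovered and decomposed entirely.

The results have limits. They concern the estimator \eqref{eq:est}, and say
nothing about exact completion by the convex latent norm. The block in
Theorem~\ref{thm:main} is not known to the algorithm. Theorem~\ref{thm:exact}
excludes degenerate tensors, including those of low rank in every mode,
although Theorem~\ref{thm:main} covers them. We have not optimized the
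running time or tested the method numerically. It would be interesting to
remove the term $\log^2r$ from \eqref{eq:samples}, and to allow components
that have low rank across arbitrary bipartitions of the modes.

\clearpage
\appendix
\noindent{\bf\Large Supplementary material}

\section{Proof of Lemma~\ref{lem:time}}
\label{app:time}
\begin{proof}
Start from $A_k=0$ for all $k$, $D_1=(1+\|y\|^2/(p\lambda^2))\Id$, and
$D_k=\Id$ for $k>1$. At this point
\[
 F\le F_0:=1+n_1\log\bigl(1+\|y\|^2/(p\lambda^2)\bigr).
\]

Consider any point with $F\le F_0$. Along a move, $\bS-(1-p)\bD$ is affine in
$t$, and its derivative lies between $-\bS$ and $\bS$. This follows from
$bb^\top\preceq\Sigma_k$, $A_k\preceq\Sigma_k$ and $D_l\preceq\Sigma_l$. Since
$\bS-(1-p)\bD\succeq p\bS$, the matrix $M$ becomes $M+tM'$ with
$-M/p\preceq M'\preceq M/p$. Diagonalizing $M^{-1/2}M'M^{-1/2}$ shows that,
for $t\le p/2$, the first term of \eqref{eq:F} has second derivative at most
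$16F_0/p^2$. The term $\log\det\Sigma_k$ is concave in $t$, and the term
$-(1-\theta)\log\det D_k$ has second derivative at most $4$. Hence
$F''\le20F_0/p^2$.

If some move has derivative less than $-\theta/2$, take it with
$t=\theta p^2/(40F_0)$. This decreases $F$ by at least $\theta t/4$. As
$F\ge0$, the process stops after at most $160F_0^2/(\theta p)^2$ steps. The
steepest move of type (a) is found by one eigenvalue problem for each mode,
and there are at most $K+2\sum_kn_k$ other moves.
\end{proof}

\section{Two sampling lemmas}
\label{app:sampling}
A \emph{representation} of $\tT$ assigns a Euclidean vector $a_{k,i}$ to each
slice and a vector $b_f$ to each fiber $f$ of each mode, so that
\[
 \tT_e=\sum\nolimits_k\ip{a_{k,e_k}}{b_{f_k(e)}},
\]
where $f_k(e)$ is the mode-$k$ fiber through $e$. Its \emph{cost} is the sum
of the squared norms of all these vectors. Since
$2\|X\|_{S_1}=\min_{X=AB^\top}(\fro A^2+\fro B^2)$, the minimum cost is
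$2\lat{\tT}$.

The first lemma combines a decomposition into level sets, as in \citet{HR16},
with a PAC-Bayesian argument \citep{McA99}.

\begin{lemma}\label{lem:rip}
With probability at least $1-N^{-2}$, the following holds for all $\tT$,
$\beta$ and $\tau$. If $\tT$ has a representation of cost $\tau$ in which
every vector has squared norm at most $\beta$, then
\[
 p\fro{\tT}^2\le C\bigl(\fro{\tT_\Omega}^2+\beta\tau\Lambda\bigr).
\]
\end{lemma}
\begin{proof}
We may replace $\beta$ by $\min\{\beta,\tau\}$ and rescale, so assume
$\beta=1\le\tau$. Let $L=C(pn_++\log N)$ with $C$ large. With probability at
least $1-N^{-2}/2$, every fiber has at most $L$ observations. Note that
$\log^2L\le C\Lambda$.

\emph{The good event.} For $j=0,1,\dots$ put $\delta=2^{-j}$,
$\rho=\min\{1,\delta\sqrt L\}$ and $d=\lceil C\rho^2\delta^{-2}\log L\rceil$.
A \emph{configuration} at level $\delta$ labels each fiber as small, medium
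or large, and specifies vectors $a'_{k,i},b'_f\in\RR^d$. It determines the set
$S$ of positions $e$ that lie in no large fiber and satisfy
\begin{equation}\label{eq:S}
 \Bigl|\,\rho\sum_{k:\ f_k(e)\text{ medium}}
 \ip{a'_{k,e_k}}{b'_{f_k(e)}}\Bigr|>2K\delta .
\end{equation}
Let $\pi$ be the product distribution in which the labels medium and large
each have probability $1/(4KN)$, and all vectors are $N(0,\Id/d)$.

For a fixed set $S$ we have $\EE_\Omega\exp(p|S|/2-|S\cap\Omega|)\le1$. By
Markov's inequality, with probability at least $1-N^{-2}/2$ we have
$\EE_\pi\exp(p|S|/2-|S\cap\Omega|)\le2^{j+2}N^2$ at all levels. The inequality
$\EE_\nu g\le{\rm KL}(\nu\|\pi)+\log\EE_\pi e^g$ then gives, for every level
and every distribution $\nu$ on configurations,
\begin{equation}\label{eq:pb}
 \tfrac p2\,\EE_\nu|S|\le\EE_\nu|S\cap\Omega|+{\rm KL}(\nu\|\pi)+C\log N+j .
\end{equation}

\emph{Choice of $\nu$.} Label $f$ small if $\|b_f\|\le\delta$, large if
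$\|b_f\|>\delta\sqrt L$, and medium otherwise. Let $m_\delta$ be the number of
fibers that are not small, let $m'_\delta$ be the number of large fibers, and
let $\tau_\delta=\sum_{f\text{ medium}}\|b_f\|^2$. Draw a matrix $G$ with $d$
rows and independent $N(0,1/d)$ entries. Draw all vectors as under $\pi$, and
then add $Ga_{k,i}$ to each $a'_{k,i}$, and $Gb_f/\rho$ to $b'_f$ for each
medium $f$. There are at most $KN$ fibers, so convexity of the divergence
gives
\[
 {\rm KL}(\nu\|\pi)\le1+m_\delta\log(4KN)+\tfrac d2(\tau+\tau_\delta/\rho^2).
\]

For a medium fiber, $\|b_f\|\le\rho$. Thus $\ip{a'_{k,i}}{b'_f}$ is a sum of
$d$ independent products of two centered Gaussians of variance at most $2/d$,
and its mean is $\ip{a_{k,i}}{b_f}/\rho$. Since $\delta/\rho\le1$,
Bernstein's inequality shows that it deviates from its mean by more than
$\delta/\rho$ with probability at most
$2\exp(-cd\delta^2/\rho^2)\le1/(2KL)$. A small fiber contributes at most
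$\delta$ to $|\tT_e|$. So if $e$ lies in no large fiber, the quantity inside
the absolute value in \eqref{eq:S} is within $K\delta$ of $\tT_e$ with
probability at least $1-1/(2L)$. Moreover, $S$ is covered by the medium
fibers, which contain at most $Lm_\delta$ observations. Therefore
\begin{align*}
 \EE_\nu|S|&\ge\tfrac12\bigl(\#\{e:|\tT_e|>3K\delta\}-n_+m'_\delta\bigr),\\
 \EE_\nu|S\cap\Omega|&\le\#\{e\in\Omega:|\tT_e|>K\delta\}+m_\delta .
\end{align*}
Substituting into \eqref{eq:pb} and using $pn_+\le L$, we obtain
\begin{align*}
 p\,\#\{e:|\tT_e|>3K\delta\}\le C\Bigl(&\#\{e\in\Omega:|\tT_e|>K\delta\}
 +Lm'_\delta+(m_\delta+1)\log N+j\\
 &+\delta^{-2}(\rho^2\tau+\tau_\delta)\log L\Bigr).
\end{align*}

\emph{Summation.} Multiply by $\delta^2$ and sum over the levels. As
$|\tT_e|\le K$, the left side is at least $p\fro{\tT}^2/(36K^2)$. The first
term on the right sums to at most $\fro{\tT_\Omega}^2$. Summing a geometric
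series for each fiber gives $\sum\delta^2Lm'_\delta\le2\tau$ and
$\sum\delta^2m_\delta\le2\tau$. Each fiber is medium at $O(\log L)$ levels, so
$\sum\tau_\delta\le C\tau\log L$. Finally, $\sum\rho^2\le C\log L$ and
$\sum\delta^2(\log N+j)\le C\tau\log N$. The claim follows.
\end{proof}

The second lemma removes the bound on the individual vectors, at the cost of
a few slices.

\begin{lemma}\label{lem:hidden}
Assume the event of Lemma~\ref{lem:rip}. Let $s,\delta>0$ and
$\tT=\tT_1+\tT_2$, where
\[
 \lr(\tT_1)\le s,\qquad \fro{\tT_2}\le\delta,\qquad
 \lat{\tT_2}\le\sqrt s\,\delta,\qquad \fro{\tT_\Omega}^2\le p\delta^2 .
\]
Then some block $I$ omits at most $Cs\Lambda/p$ slices and satisfies
$\fro{\tT_I}\le C\delta$ and $\lat{\tT_I}\le C\sqrt s\,\delta$.
\end{lemma}
\begin{proof}
For weights $w_{k,i}\in(0,1]$, let $w\tT$ be $\tT$ with each slice $(k,i)$
multiplied by $w_{k,i}$. Put $\beta=p\delta/(\sqrt s\Lambda)$, and choose $w$
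to minimize
\[
 \lat{w\tT}-\beta\sum\nolimits_{k,i}\log w_{k,i}.
\]
A minimizer exists because this expression tends to infinity when a weight
tends to zero. Take a representation of $w\tT$ of cost $\tau=2\lat{w\tT}$.

Let the \emph{load} $\mu$ of a slice be the sum of the squared norms of its
own vector and of the vectors of the fibers it contains. Multiplying these
vectors by $t$ multiplies that slice by $t$ and changes no other entry.
Minimality gives $(t^2-1)\mu/2-\beta\log t\ge0$ for $0<t\le1/w_{k,i}$.
Differentiating at $t=1$, we find that $\mu\le\beta$, with equality if
$w_{k,i}<1$. Each vector appears in at least one and at most $K$ loads. Hence
all squared norms are at most $\beta$, and at most $K\tau/\beta$ weights are
less than one.

Lemmas~\ref{lem:rip} and~\ref{lem:basic} now give
\[
 \fro{w\tT}^2\le C(\delta^2+\delta\tau/\sqrt s),\qquad
 \tau/2\le\sqrt s\fro{w\tT_1}+\sqrt s\,\delta
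 \le\sqrt s\,(\fro{w\tT}+2\delta).
\]
Together these imply $\fro{w\tT}\le C\delta$ and $\tau\le C\sqrt s\,\delta$.
Let $I$ omit the slices of weight less than one. Their number is at most
$K\tau/\beta\le Cs\Lambda/p$, and $\tT_I=(w\tT)_I$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}
\begin{proof}
Assume the event of Lemma~\ref{lem:rip}, and fix an approximately stationary
point. Until $c_0$ is chosen in Step 4, the constants $C$ do not depend on
$c_0$.

Call a slice $(k,i)$ \emph{discounted} if $(D_k)_{ii}\ge2$. Multiply $y$,
$\tW^*$, $\tE$, $\tX$ and $\hat\tW$ by $\bD^{-1/2}/\lambda$, multiply $\alpha$
by $\bD^{1/2}/\lambda$, and multiply the parameters on both sides by
$D_k^{-1/2}$. This change of coordinates shifts $F$ by a constant and
preserves the moves, with (d) available on the discounted slices. By
Lemma~\ref{lem:basic}, it also preserves the hypotheses. We may therefore
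compute with $D_k=\Id$ and $\lambda=1$.

Write $\Sigma_{-k}=\prod_{l\ne k}\Sigma_l$, and define
\begin{gather*}
 G_k=\Sigma_k^{-1/2},\qquad \bG=\bS^{-1/2},\qquad H_k=\Id-\Sigma_k^{-1},\qquad
 \tZ=\bS^{1/2}\alpha,\qquad \tR=\tW^*-\tX,\\
 P=\ip\alpha\tX=\ip{\tZ}{(\Id-\bS^{-1})\tZ},\qquad
 Q=P+p^{-1}\fro{\tR_\Omega}^2+r .
\end{gather*}
The main task is to show that $Q\le Cr$. The equation $M\alpha=y$ reads
\begin{equation}\label{eq:res}
 p\alpha=\tR_\Omega+\tE .
\end{equation}
For any ordering of the modes, telescoping gives
\begin{equation}\label{eq:tele}
 \bG\tX=(\Id-\bS^{-1})\tZ
 =\sum_l\Bigl(\prod_{l'\text{ before }l}\Sigma_{l'}^{-1}\Bigr)H_l\tZ .
\end{equation}
Since $H_k\preceq\Id-\bS^{-1}\preceq\Id$, we have
$\fro{H_k^{1/2}\tZ}^2\le P$ and $\fro{\bG\tX}^2\le P$.

\medskip\noindent\emph{Step 1: stationarity.}
For a unit vector $v$, move (a) with $b=\Sigma_k^{1/2}v$ has derivative
$1-\|v^\top Z_{(k)}\|^2$. Move (b) has derivative
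$\fro{H_k^{1/2}\tZ}^2-\tr H_k$. Hence
\begin{equation}\label{eq:st1}
 \op{\tZ}^2\le2,\qquad \tr H_k\le P+1\le Q .
\end{equation}
Let $\alpha_{k,i}$ be the restriction of $\alpha$ to the slice $(k,i)$. Moves
(c) and (d) have derivatives $\theta-\ell_{k,i}$ and $\ell_{k,i}-\theta$,
where
\begin{equation}\label{eq:ell}
 \ell_{k,i}=(H_k)_{ii}+\ip{\alpha_{k,i}}{(\Sigma_{-k}-\Id)\alpha_{k,i}}
 +p\fro{\alpha_{k,i}}^2
\end{equation}
is a sum of three nonnegative terms. Hence
\begin{equation}\label{eq:st2}
 \ell_{k,i}\le2\theta\ \text{ on every slice},\qquad
 \ell_{k,i}\ge\theta/2\ \text{ on every discounted slice}.
\end{equation}

\medskip\noindent\emph{Step 2: the error is controlled by $Q$ outside few slices.}
On $V_k$ we have $H_k\succeq\Id/2$, so $\dim V_k\le2Q$. The difference
$\tX-\hat\tW$ equals $\prod_k\bigl((\Id-\hat P_k)\Sigma_k^{1/2}\bigr)\bG\tX$,
and each factor in the product has spectral norm at most $\sqrt2$. Also
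$\lat{H_l\tZ}\le\sqrt{\tr H_l}\,\fro{H_l^{1/2}\tZ}\le Q$. By \eqref{eq:tele},
\begin{equation}\label{eq:trunc}
 \fro{\tX-\hat\tW}\le C\sqrt Q,\qquad \lat{\tX-\hat\tW}\le CQ .
\end{equation}
Apply Lemma~\ref{lem:hidden} to $\tR=(\tW^*-\hat\tW)+(\hat\tW-\tX)$, with
$s=(2K+1)Q$ and $\delta=C\sqrt Q$. We obtain a block $I$, omitting a set $B$
of slices, such that
\begin{equation}\label{eq:RI}
 \theta|B|\le Cc_0Q,\qquad \fro{\tR_I}\le C\sqrt Q,\qquad \lat{\tR_I}\le CQ .
\end{equation}
Put $h=\sum_{(k,i)\in B}\ell_{k,i}$. By \eqref{eq:st2}, $h\le Cc_0Q$.

\medskip\noindent\emph{Step 3: a lower bound.}
Let $\tY=\bG(\tX+\tR_I)$, so that $\fro\tY\le C\sqrt Q$. By \eqref{eq:res},
\[
 \ip\tZ\tY=\ip{\alpha}{\tX+\tR_I}
 =P+p^{-1}\fro{\tR_{\Omega\cap I}}^2+p^{-1}\ip{\tE}{\tR_I}.
\]
By duality, \eqref{eq:lambda} and \eqref{eq:RI}, the last term is at most
$Cc_0Q$ in absolute value. By \eqref{eq:res}, \eqref{eq:ell} and
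\eqref{eq:lambda},
\[
 p^{-1}\fro{\tR_{\Omega\setminus I}}^2
 \le2p\fro{\alpha_{I^c}}^2+2p^{-1}\fro{\tE_{I^c}}^2
 \le2h+\theta|B|/4\le Cc_0Q .
\]
Therefore
\begin{equation}\label{eq:lowerQ}
 \ip\tZ\tY\ge Q-r-Cc_0Q .
\end{equation}

\medskip\noindent\emph{Step 4: an upper bound.}
We show that $\tY$ is close, in the latent norm, to a tensor of latent rank at
most $r$. Let $J_k$ be the coordinate projection onto $\{i:(k,i)\in B\}$. Let
$S_k$ be the orthogonal projection onto the range of $G_kJ_k$, and put
$\Pi=\prod_k(\Id-S_k)$. Since $(\Id-S_k)G_kJ_k=0$, the operator $\Pi\bG$
annihilates every tensor supported outside $I$. The tensors $\tX+\tR_I$ and
$\tW^*$ agree on $I$. Hence $\Pi\tY=\Pi\bG\tW^*$, which has latent rank at
most $r$, and
\begin{equation}\label{eq:mainpart}
 \lat{\Pi\tY}\le\sqrt r\,\fro\tY\le C\sqrt{rQ}.
\end{equation}
By telescoping, $\lat{\tY-\Pi\tY}\le\sum_k\lat{S_k\tY}$. Fix $k$ and write
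\[
 S_k\tY=(S_k-J_k)\tY+J_k\bG\tR_I+J_k\bG\tX .
\]
We bound the latent norm of each term by $C\sqrt{hQ}$, using
Lemma~\ref{lem:basic}. Since $(1-g)^2\le1-g^2$ for $g\in[0,1]$,
\begin{equation}\label{eq:JG}
 \fro{(\Id-G_k)J_k}^2\le\tr(J_kH_k)\le h .
\end{equation}

For the first term, $S_k$ and $J_k$ are projections of equal rank, so
\[
 \fro{S_k-J_k}^2=2\fro{(\Id-S_k)J_k}^2
 =2\fro{(\Id-S_k)(\Id-G_k)J_k}^2\le2h .
\]
Its latent norm is thus at most $\sqrt{2h}\,\fro\tY$.

For the second term, $J_k\tR_I=0$. Hence
$J_k\bG\tR_I=\bigl(\prod_{l\ne k}G_l\bigr)J_k(G_k-\Id)\tR_I$, whose latent
norm is at most $\sqrt h\,\fro{\tR_I}$.

For the third term, use \eqref{eq:tele} with mode $k$ ordered last. Then $J_k$
commutes with all the factors $\Sigma_{l'}^{-1}$ that occur, and so
$\lat{J_k\bG\tX}\le\sum_l\lat{J_kH_l\tZ}$. For $l=k$,
\[
 \lat{J_kH_k\tZ}\le\fro{J_kH_k^{1/2}}\fro{H_k^{1/2}\tZ}\le\sqrt{hQ}.
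\]
For $l\ne k$, we have $\lat{J_kH_l\tZ}\le\sqrt Q\,\fro{H_l^{1/2}J_k\tZ}$ by
\eqref{eq:st1}, and
\[
 \fro{H_l^{1/2}J_k\tZ}\le\fro{H_l^{1/2}J_kG_k\tZ}+\fro{J_k(\Id-G_k)\tZ}
 \le\sqrt h+\sqrt{2h}.
\]
Here the first summand is bounded using $G_k\tZ=\Sigma_{-k}^{1/2}\alpha$, the
inequality $H_l\Sigma_{-k}\preceq\Sigma_{-k}-\Id$, and \eqref{eq:ell}. The
second is bounded using \eqref{eq:JG} and $\op\tZ\le\sqrt2$.

We have shown that $\lat{\tY-\Pi\tY}\le C\sqrt{hQ}\le C\sqrt{c_0}\,Q$.
Combining this with \eqref{eq:lowerQ} and \eqref{eq:mainpart},
\[
 Q-r-Cc_0Q\le\op\tZ\lat\tY\le C\sqrt{rQ}+C\sqrt{c_0}\,Q .
\]
Choose $c_0$ so small that the two terms containing it total at most $Q/2$.
Then $Q\le Cr$. In particular, $\sum_k\dim V_k\le Cr$.

\medskip\noindent\emph{Step 5: conclusion.}
Let $S=(k,i)$ be a discounted slice. By \eqref{eq:res} and \eqref{eq:lambda},
$p\fro{\alpha_{k,i}}^2\le2p^{-1}\fro{\tR_{\Omega\cap S}}^2+\theta/4$. So
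\eqref{eq:st2} gives
\[
 \theta/4\le(H_k)_{ii}+\ip{\alpha_{k,i}}{(\Sigma_{-k}-\Id)\alpha_{k,i}}
 +2p^{-1}\fro{\tR_{\Omega\cap S}}^2 .
\]
The sum of the right side over all $i$ is at most
$\tr H_k+P+2p^{-1}\fro{\tR_\Omega}^2\le3Q$. Thus at most $12KQ/\theta$ slices
are discounted. Omit these from $I$ as well, for a total of at most
$Cr\Lambda/p$ slices. On the remaining block, $\hat\tW-\tW^*$ has norm at most
$C\sqrt r$ by \eqref{eq:trunc} and \eqref{eq:RI}. Returning to the original
coordinates multiplies each entry of this block by at most $2^{K/2}\lambda$.
\end{proof}

\section{Proof of Theorem~\ref{thm:exact}}
\label{app:exact}
We first need a sampling lemma for fixed subspaces. The \emph{leverages} of a
subspace are the diagonal entries of its orthogonal projection.
\citet[Lemma 1]{CLMMPS15} prove the following: for every subspace $V$ and
every $\kappa>0$, there is a diagonal matrix $w$ with entries in $[0,1]$, at
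most $(\dim V)/\kappa$ of them different from one, such that all leverages of
$wV$ are at most $\kappa$.

\begin{lemma}\label{lem:fixed}
Let $V_1,\dots,V_K$ be fixed subspaces of total dimension $s$, and put
$\kappa=p/(24K\log N)$. There are slice weights $w$ in $[0,1]$, at most
$s/\kappa$ of them different from one, such that with probability at least
$1-N^{-2}$,
\[
 \fro{w\tT}\le\sqrt{2/p}\,\fro{\tT_\Omega}\qquad\text{for all }\tT\in L(V).
\]
If $V$ satisfies condition (i) and $s/\kappa\le n/8$, then all weights can be
taken to be at least $\gamma\sqrt\kappa$.
\end{lemma}
\begin{proof}
Apply the quoted result in each mode. Under the additional hypothesis, raise
every weight below $\gamma\sqrt\kappa$ to that value. For an orthonormal basis
of $V_k$, the rows of weight one have Gram matrix at least $\gamma^2\Id$. So a
raised row has leverage at most $\kappa$, and the other leverages do not
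increase.

The projection $\Pi$ onto $L(wV)$ has diagonal entries at most $K\kappa$. The
matrix Chernoff bound \citep{Tro12}, applied to the rank-one matrices formed
from the columns of $\Pi$, shows that $\fro{\tT'_\Omega}^2\ge p\fro{\tT'}^2/2$
for all $\tT'\in L(wV)$, except with probability
$N\exp(-p/(8K\kappa))=N^{-2}$. Take $\tT'=w\tT$.
\end{proof}

We also use the following operation. To \emph{prune} a set of positions,
greedily choose a maximal subset in which no two positions share a slice, and
omit all slices through the chosen positions. The remaining block avoids the
set. If the set can be covered by $m$ slices, at most $Km$ slices are omitted.

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
The set $\Omega$ is distributed as the union of four independent samples
$\Omega_1,\dots,\Omega_4$ of rate $1-(1-p)^{1/4}\ge p/4$. The algorithm draws
them from their conditional law given $\Omega$. After changing $C_1$, we write
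$p$ for their common rate.

The pair $(\tW^*,U)$ is also $\varepsilon$-nondegenerate. Put
$\eta=(\varepsilon/N)^{C_2}$. We write $O^*(\eta)$ for a quantity of norm at
most $(N/\varepsilon)^C\eta$, where $C$ does not depend on $C_2$. Note that
$1/p\le N$. The constant $C_2$ is chosen last, so large that all such
quantities are as small as required below.

Identify $U_k$ with a matrix of $r_k$ orthonormal columns, and put
$F_k=U_k^\top W^*_{(k)}$. The subscript $-k$ indicates that mode $k$ is left
out. For every unit vector $v$,
\begin{equation}\label{eq:contract}
 v^\top W^*_{(k)}-v^\top U_kF_k\in L(U_{-k}),
 \quad\text{and this tensor has norm at most one.}
\end{equation}

\medskip\noindent\emph{Step 1: estimate and validate.}
Compute $\hat\tW\in L(V)$ from $\Omega_1$ with $\lambda=\eta^2$. Call a
position \emph{wrong} if $|\hat\tW_e-\tW^*_e|>\eta$. By
Theorem~\ref{thm:main}, $\sum_k\dim V_k\le Cr$, and the wrong positions are
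covered by $m=Cr\Lambda/p\le Cn/C_1$ slices. Prune the wrong positions that
belong to $\Omega_2$, and call the resulting block $I'$.

There are at most $N^{Cm}$ blocks that omit at most $Km$ slices. If a fixed
block contains more than $n^2/4$ wrong positions, then $\Omega_2$ misses all
of them with probability at most $\exp(-pn^2/4)$. Since $\log N\le pn/C_1$, a
union bound shows that $I'$ contains at most $n^2/4$ wrong positions, except
with probability $N^{-2}$. Note that $n^2\le N_k$, because $K\ge3$.

Let $v\perp V_k$ be a unit vector supported on $I'_k$, and put
$x=U_k^\top v$. Consider $v^\top(W^*_{(k)}-\hat W_{(k)})$ with its entries
outside $I'_{-k}$ set to zero. All but at most $N_k/4$ of its entries are
bounded by $\sqrt{n_k}\,\eta$. By \eqref{eq:contract}, it differs from
$x^\top F_k$ by a tensor of latent rank at most $r+Cr+Km\le n/8$. Condition
(ii) gives $\varepsilon\|x\|\le\sqrt{n_k}\,\eta$. As $v$ was arbitrary,
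\begin{equation}\label{eq:contain}
 \text{on }I'_k,\text{ every column of }U_k\text{ is within }O^*(\eta)
 \text{ of the restriction of }V_k .
\end{equation}

\medskip\noindent\emph{Step 2: recover a known block.}
Let $L'=\{\tT_{I'}:\tT\in L(V)\}$. By \eqref{eq:orth} and \eqref{eq:contain},
$\tW^*_{I'}$ is within $O^*(\eta)$ of some $\tT_0\in L'$. Let $\tW'\in L'$ be a
least squares fit to the data on $\Omega_3\cap I'$. Then
$(\tW'-\tT_0)_{\Omega_3}=O^*(\eta)$.

Call $e\in I'$ \emph{uncertain} if $|\tT_e|>\sqrt{2/p}\,\fro{\tT_{\Omega_3}}$
for some $\tT\in L'$. This can be tested by an eigenvalue computation. Apply
Lemma~\ref{lem:fixed} to the restrictions of the $V_k$ to $I'_k$, extended by
zero; these are independent of $\Omega_3$. It shows that every uncertain
position lies in one of at most $Cr(\log N)/p$ slices of weight less than one.
Prune the uncertain positions from $I'$ to obtain a block $J$. This block
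omits at most $Cn/C_1$ slices in all, and $(\tW'-\tW^*)_J=O^*(\eta)$.

\medskip\noindent\emph{Step 3: discard the spurious directions.}
Fix $k$. In this step and the next, $(K-1)$-way tensors are restricted to
$J_{-k}$. Let $L_k$ be the restriction of $L(V_{-k})$. Obtain $\bar F_k$ by
restricting each row of $F_k$ and projecting it onto $L_k^\perp$. By
\eqref{eq:contract} and \eqref{eq:contain}, for every $i\le n_k$,
\begin{equation}\label{eq:row}
 \text{slice $(k,i)$ of }\tW^*\ \in\ u_i^\top\bar F_k+L_k+O^*(\eta),
\end{equation}
where $u_i^\top$ is the $i$th row of $U_k$.

Let $x$ be a unit vector and $\tT\in L_k$. When extended by zero,
$x^\top\bar F_k+\tT$ differs from $x^\top F_k$ by a tensor of latent rank at
most $Cr+Cn/C_1\le n/8$. By (ii),
\begin{equation}\label{eq:rigid}
 \text{more than $N_k/4$ entries of }x^\top\bar F_k+\tT
 \text{ exceed $\varepsilon$ in absolute value.}
\end{equation}
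In particular, the $r_k$ singular values of $\bar F_k$ lie in
$[\varepsilon,1]$.

The algorithm projects the rows of the mode-$k$ unfolding of $\tW'$,
restricted to $J$, onto $L_k^\perp$. By \eqref{eq:row}, the resulting matrix
is $U_k|_{J_k}\bar F_k+O^*(\eta)$. By (i), the main term has rank $r_k$, and
its nonzero singular values are at least $\varepsilon^2$. So exactly $r_k$
singular values of the computed matrix exceed $\varepsilon^2/2$. Let the rows
of $\Gamma_k$ be the corresponding right singular vectors. Multiplying the
computed matrix by its left singular vectors and inverse singular values shows
that
\[
 \Gamma_k=R_k\bar F_k+O^*(\eta),\qquad \|R_k\|_{S_\infty}\le2/\varepsilon^2,
\]
for an $r_k\times r_k$ matrix $R_k$. Since $\Gamma_k$ has orthonormal rows and
$\|\bar F_k\|_{S_\infty}\le1$, all singular values of $R_k$ are at least
$1/2$.

\medskip\noindent\emph{Step 4: extend to all slices.}
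For each $i\le n_k$, fit $z^\top\Gamma_k+\tT$, with $z\in\RR^{r_k}$ and
$\tT\in L_k$, by least squares to the observations of $\Omega_4$ in slice
$(k,i)$. Let $z_i$ be the resulting coefficient vector.

The pairs $(x,\tT)$ lie in a space of dimension $d\le CrN_k/n$. The set of
large entries in \eqref{eq:rigid} is determined by the signs of at most $2N_k$
affine functions on this space, so at most $(CN)^d$ such sets occur. The
sample $\Omega_4$ misses a given one, in a given slice, with probability at
most $\exp(-pN_k/4)$. As $d\log(CN)\le CpN_k/C_1$, it meets all of them, in
all slices and modes, except with probability $N^{-2}$. By homogeneity, the
observed part of $x^\top\bar F_k+\tT$ in any slice $(k,i)$ then has norm at
least $\varepsilon\|x\|$, for all $x$ and all $\tT\in L_k$. Consequently, the
observed part of $z^\top\Gamma_k+\tT$ has norm at least $\varepsilon\|z\|/4$.

By \eqref{eq:row}, the choice $z^\top=u_i^\top R_k^{-1}$ achieves residual
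$O^*(\eta)$, and so does the least squares solution. Subtracting the two gives
$z_i^\top=u_i^\top R_k^{-1}+O^*(\eta)$. The matrix with rows $z_i^\top$ is
therefore $U_kR_k^{-1}+O^*(\eta)$. The singular values of $U_kR_k^{-1}$ are at
least $\varepsilon^2/2$. Hence the projection onto the column space
$\tilde U_k$ of this matrix is within $O^*(\eta)$ of the projection onto
$U_k$. If $r_k=0$, we simply have $\tilde U_k=\{0\}$.

\medskip\noindent\emph{Step 5: final fit.}
Return the projections onto the $\tilde U_k$, and a least squares fit
$\tilde\tW\in L(\tilde U)$ to the data on $\Omega_4$. By the last part of
Lemma~\ref{lem:fixed}, applied to the fixed subspaces $U_k$,
\[
 \fro\tT\le(N/\varepsilon)^C\fro{\tT_{\Omega_4}}\qquad
 \text{for all }\tT\in L(U).
\]
The projections onto $L(U)$ and $L(\tilde U)$ differ by $O^*(\eta)$. So the
same inequality holds on $L(\tilde U)$ with an extra factor $2$, and $\tW^*$
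is within $O^*(\eta)$ of some $\tT_1\in L(\tilde U)$. The least squares
property gives $(\tilde\tW-\tT_1)_{\Omega_4}=O^*(\eta)$. Therefore
$\tilde\tW-\tW^*=O^*(\eta)$.

We have used five events, each of which fails with probability at most
$N^{-2}$. The running time follows from Lemma~\ref{lem:time}, since all other
operations are pruning and linear algebra.
\end{proof}

\section{Proof of Proposition~\ref{prop:generic}}
\label{app:generic}
\begin{proof}
We may assume that $C\gamma/\sigma^3<1$, and so that $2\gamma\le\sigma$. Fix
$k$, and fix a $\gamma$-net of the unit sphere of $U_k$ with at most
$(3/\gamma)^{\dim U_k}\le(3/\gamma)^{N_k/4}$ points. Suppose that
$\fro{\tW^*}\le1$ and that (ii) fails in mode $k$. Then there are a net point
$u$, a set $S$ of $\lceil3N_k/4\rceil$ positions, and a tensor $\tT$ with
$\lr(\tT)\le n/8$, such that
\[
 |(u^\top W^*_{(k)})_e-\tT_e|\le2\gamma\quad\text{and}\quad|\tT_e|\le2
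 \qquad\text{for all }e\in S .
\]

There are at most $2^{N_k}$ choices of $S$, and at most $N_k$ choices of the
ranks $s_l$ of the components of $\tT$. For $l\ne k$, both $n_l$ and $N_k/n_l$
are at most $N_k/n$, because $K\ge3$. Given the ranks, the entries of $\tT$
are therefore quadratic polynomials in $\sum_ls_l(n_l+N_k/n_l)\le N_k/4$
variables. Any $m\ge d$ polynomials of degree at most two in $d$ variables
have at most $(Cm/d)^d$ sign patterns in $\{-,0,+\}^m$ \citep{War68,PR93}.
Apply this to the polynomials $\tT_e-j\gamma$, for integers $|j|\le2/\gamma$.
It shows that the vector $(\lfloor\tT_e/\gamma\rfloor)_{e\in S}$ takes at most
$(C/\gamma)^{N_k/4}$ values.

Each value confines the entries of $u^\top W^*_{(k)}$ on $S$ to a cube of side
$5\gamma$. These entries are independent Gaussians of variance $\sigma^2$,
because $L(U)$ contains every tensor whose mode-$k$ fibers are multiples of
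$u$. Each cube thus has probability at most $(2\gamma/\sigma)^{3N_k/4}$. The
union bound gives $(C\gamma/\sigma^3)^{N_k/4}\le C\gamma/\sigma^3$. It remains
to sum over $k$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}
\begin{proof}
Put $q=\lfloor\min\{n/r,(\log n)/(8p)\}\rfloor\ge1$, so that
$rq\ge\frac1{16}\min\{n,r\log n/p\}$. Choose disjoint sets
$S_1,\dots,S_r\subseteq\{1,\dots,n\}$ of size $q$. Write a position as
$(i,j)$, where $j$ collects the last $K-1$ indices. Let
$\tW^*_{i,j}=\xi_{a,j}$ for $i\in S_a$, where the $\xi_{a,j}$ are independent
uniform signs, and let all other entries be zero. The mode-$1$ rank, and hence
the latent rank, is at most $r$.

The set $S_a\times\{j\}$ is unobserved with probability
$(1-p)^q\ge e^{-2pq}\ge n^{-1/4}$, independently over $j$. Given $\Omega$, the
data and the estimate $\hat\tW$, the unobserved signs remain independent and
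uniform. For $i\in S_a$, let $B_i$ be the set of $j$ such that
$S_a\times\{j\}$ is unobserved and $\xi_{a,j}$ differs from the sign of
$\hat\tW_{i,j}$, with zero counted as positive. Then $B_i$ contains each $j$
independently, with probability at least $n^{-1/4}/2$. For $j\in B_i$, the
error at $(i,j)$ is at least one.

By a union bound, every $B_i$ meets every $(K-1)$-way block of size at least
$n^{K-1}/2$, except with probability
$n2^{(K-1)n}\exp(-n^{K-5/4}/4)$. This is less than $1/2$ for large $n$,
because $K\ge3$. Now take a block that omits fewer than
$\frac1{16}\min\{n,r\log n/p\}$ slices. It retains some $i\in\bigcup_aS_a$,
and its last $K-1$ modes form a block of size at least $n^{K-1}/2$. It
therefore contains a position $(i,j)$ with $j\in B_i$.
\end{proof}

\end{document}
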